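\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\U}{\mathscr U}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Minimax Recovery of the Null Region in Simultaneous Functional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally sparse functional quantile regression (FQR) model is fitted to learn when, and at which quantiles, a curve such as daily temperature has no effect on a response such as crop yield. This article determines how accurately this null region can be located, and what is gained by treating quantiles simultaneously. Let the slope leave zero like the $\kappa$th power of the distance to the region, and let the predictor have degree of ill-posedness $a$, with $\kappa+a>2$. With one quantile level, or any fixed number of levels, the boundary cannot be located faster than $n^{-1/(2\kappa+2a+1)}$. If the boundary has smoothness $\gamma$ and moves with the quantile, simultaneous modelling gives the polynomially faster minimax rate $(\log n/n)^{1/(2\kappa+2a-1+1/\gamma)}$. Both rates follow from one formula, which covers every tilt of the boundary and every number of levels. Our estimator adapts to the tilt and to $\kappa$. For smooth null regions of general shape, we construct an outer confidence set whose excess area is minimax optimal up to a logarithm.
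\end{abstract}

\section{Introduction}

A grower who knows that summer heat lowers soybean yield will next ask on which day the heat begins to matter, and whether that day is the same for poor harvests as for good ones. Hu and Cao (2026) studied such questions for Kansas counties through the FQR model
\begin{equation}\label{model}
Q_Y(u\mid\bm Z,X)=\bm Z^\top\bm\alpha(u)+\int_0^1\beta(t,u)X(t)\,dt .
\end{equation}
Here $Y$ is the yield, $\bm Z$ holds an intercept and scalar predictors, $X$ is the temperature curve and $u$ is the quantile level. The slope is assumed to be locally sparse, and the main target is its null region $S_0=\{(t,u):\beta(t,u)=0\}$, whose time sections may change with $u$. Hu and Cao fit many levels at once by penalized bivariate splines, and they bound the error of the fitted slope and of its coefficients. Two questions remain open. How accurately can $S_0$ itself be found? And does simultaneous modelling help to find it?

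Estimation of the slope in FQR was studied by Cardot et al.\ (2005) and Kato (2012), inference by Sang et al.\ (2022), and joint fitting across levels by Hu et al.\ (2024). Locally sparse estimators are due to James et al.\ (2009), Zhou et al.\ (2013) and Lin et al.\ (2017) for the mean, and to Liang et al.\ (2023) for one quantile. Hall and Hooker (2016) estimate a truncation point, Lundborg et al.\ (2022) give confidence intervals for it, and Zhu et al.\ (2026) prove consistent region selection in a single-index model. To our knowledge, none of these works gives a minimax rate for the null region. The familiar benefit of pooling quantile levels is a smaller asymptotic variance at an unchanged rate (Zou and Yuan, 2008; Wang et al., 2024).

The closest rate results concern boundaries in images (Korostelev and Tsybakov, 1993) and in inverse problems with a known operator (Goldenshluger et al., 2006; Goldenshluger and Zeevi, 2006). From that literature we borrow localized test functions (see also Proksch et al., 2018), scanning along polynomial curves (Arias-Castro et al., 2006), and set estimation by unions of balls (Walther, 1997). The noise there is white. In FQR it accumulates along the quantile axis, and this changes the answer.

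We show that simultaneous modelling improves the rate by a power of $n$ when the null region moves with the quantile, and by no power of $n$ when it does not. The reason is as follows. Fits at levels $u$ and $u+h$ share most of their noise, so their difference has only a fraction $h$ of the variance of either fit. If the boundary moves, a time just inside the active region at level $u$ is null at level $u+h$. The difference then keeps the whole signal. Differences over disjoint ranges of levels are nearly uncorrelated, so they can also be averaged along the boundary. The main technical task is to make this cancellation hold below the $n^{-1/2}$ scale, although the conditional density and the covariance operator are unknown and the slope is infinite-dimensional.

Section 2 constructs the estimators. Section 3 states the upper and lower bounds, Section 4 illustrates them, and Section 5 discusses their limits. All proofs are in the supplementary material that follows.

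\section{Simultaneous Functional Quantile Regression}

Fix nondegenerate compact intervals $\U\subset\U_1\subset\U_2\subset(0,1)$, each in the interior of the next. The model is assumed on $\U_2$, fitted on $\U_1$ and assessed on $\U$. For convenience the sample size is $2n$. Sparsity is used at the levels
\[
U=(u_*+n_u^{-1}\mathbb Z)\cap\U_1,\qquad u_*\in\U,\quad n_u\in\{1,\dots,n\}.
\]
The choice $n_u=1$ is the conventional single-quantile setting, and $n_u=n$ is in effect the continuum.

We fix constants $M\ge10$, $c_0\in(0,1/4)$, $a>1/2$, $\gamma\ge1$ and a noninteger $\nu>5/2$. Put $s=\max(\nu-a,0)$ and $\mathcal H=\mathbb R^{\dim\bm Z}\times H^s[0,1]$. Define $W\in\mathcal H$ by $\langle W,(\bm c,f)\rangle=\bm Z^\top\bm c+\int fX$. With $\eta(u)=(\bm\alpha(u),\beta(\cdot,u))$, model \eqref{model} reads $Q(u)=\langle W,\eta(u)\rangle$.

We first compute a pilot. For $v\in n^{-1}\mathbb Z$, let $\check\eta(v)$ minimize
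\[
\sum_{i=n+1}^{2n}\rho_v(Y_i-\langle W_i,\eta\rangle)\quad\text{over }\|\eta\|_{\mathcal H}\le M,
\]
where $\rho_v(x)=x\{v-1(x<0)\}$. Extend $\check\eta$ as a step function and set $\tilde\eta=K_g*\check\eta$. Here $K_g=g^{-1}K(\cdot/g)$, and $K\in C_c^\infty(-1,1)$ has integral one and vanishing first and second moments. For $i\le n$, put $\tilde Q_i(u)=\langle W_i,\tilde\eta(u)\rangle$ and form the working responses
\[
\tilde Y_i(u)=\tilde Q_i(u)+\tilde Q_i'(u)\big[u-1\{Y_i\le\tilde Q_i(u)\}\big].
\]
This is a one-step correction in the manner of Bickel (1975), and a conditional form of the recentered influence function of Firpo et al.\ (2009). Finally, let
\[
\hat\eta(u)=(\hat{\bm\alpha}(u),\hat\beta(\cdot,u))=\arg\min_\eta\ \frac1n\sum_{i=1}^n\{\tilde Y_i(u)-\langle W_i,\eta\rangle\}^2+\lambda\|\eta\|^2_{\mathcal H}.
\]

\subsection{Estimation of the Null Region}

Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. For $I=(x,x+w)\subset[0,1]$, write $f[I,u]=w^{-1}\int\psi\{(t-x)/w\}f(t,u)\,dt$. We use two kinds of \emph{contrast}. A single-level contrast is $T(f)=f[I,u]$, and for it we set $N=h=1$. A staircase contrast is
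\[
T(f)=\frac1N\sum_{j=0}^{N-1}\big(f[I_j,u_j]-f[I_j,u_j+\varsigma h]\big),\qquad u_j=u_0+jh,\quad I_j=(x_j,x_j+w),
\]
with $\varsigma\in\{-1,1\}$. The \emph{support} of $T$ is the union of the segments on which it evaluates $f$.

Let $\mathcal T$ consist of the contrasts with all levels in $U$, $w\in n^{-1}\mathbb N$, $h\ge n^{-1/3}$ and $x_j=P(j/N)$. Here $P$ is a polynomial of degree at most $\lceil\gamma\rceil$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Note that $Nh\le1$ and that $|\mathcal T|$ is polynomial in $n$. We call $T\in\mathcal T$ \emph{significant} if
\[
|T(\hat\beta)|>\tau_T:=C_*\,w^{-a-1/2}\Big(\frac{h\log n}{Nn}\Big)^{1/2}.
\]

\paragraph{Option 1: an onset time for each quantile.}
Let $\mathcal B$ be the set of nondecreasing $b:\U_1\to[1/4,3/4]$ with H\"older norm of order $\gamma$ at most $M$. For integer $\gamma$, this norm uses the Lipschitz constant of $b^{(\gamma-1)}$. We say that $\beta$ has \emph{boundary} $b\in\mathcal B$, \emph{onset order} $\kappa$ and \emph{tilt} $\theta$ if $b'\ge\theta$ almost everywhere and, for all $u\in U$,
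\begin{equation}\label{onset}
\beta(t,u)=0\ \text{ for }t<b(u),\qquad \beta(t,u)\ge c_0\{t-b(u)\}^\kappa\ \text{ for }0<t-b(u)\le c_0 .
\end{equation}
The other signs and orientations are symmetric. Throughout, $0\le\theta\le1/8$, $0\le\kappa\le M$ and
\[
p:=\kappa+a+1/2>5/2 .
\]
Define the effective number of levels and the information at resolution $\eps\in(0,1]$ by
\begin{equation}\label{info}
m(\eps)=\max\{1,\min(n_u,\theta/\eps)\},\qquad
\mathcal I(\eps)=\eps^{2p}\,m(\eps)\{1+m(\eps)\eps^{1/\gamma}\}.
\end{equation}
Let $\eps_n=\eps_n(\kappa,\theta)$ solve $n\mathcal I(\eps)=\log n$.

Call a triple $(b^\circ,\kappa^\circ,\theta^\circ)$ \emph{accepted} if some function $\beta^\circ$ with this boundary, onset order and tilt satisfies, for all $T\in\mathcal T$,
\begin{equation}\label{accept}
T(\beta^\circ)=0\ \Rightarrow\ T\text{ is not significant},\qquad
|T(\beta^\circ)|>2\tau_T\ \Rightarrow\ T\text{ is significant}.
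\end{equation}
Let $\hat b$ be the boundary of an accepted triple for which $\eps_n(\kappa^\circ,\theta^\circ)$ is within a factor of two of its infimum over accepted triples. If none is accepted, $\hat b$ is arbitrary. Also let $\bar b$ be the pointwise supremum of those $b^\circ\in\mathcal B$ for which no significant contrast has support in $\{t<b^\circ(u)\}$.

\paragraph{Option 2: a region of general shape.}
Take $n_u=n$, $\Omega=[1/4,3/4]\times\U$ and $\Omega_1=[0,1]\times\U_1$. Fix $R>0$ with $4R\le\dist(\Omega,\partial\Omega_1)$. Let $\hat S$ be the union of the closed discs of radius $R$ in $\Omega_1$ that do not contain the support of any significant contrast.

\subsection{Parameter Tuning}

We take $g=n^{-1/(2\nu+1)}$, $\lambda=n^{-2}$, and $C_*$ as in Theorem 1. Lowering $\nu$ in the assumptions below only changes $M$, so we assume $\nu<3$ in the construction and in the upper bounds. No estimator uses $\kappa$, $\theta$, the covariance operator or the conditional density. The estimators $\hat b$, $\bar b$ and $\hat S$ depend on the data only through the finite list of significant contrasts.

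\section{Theoretical Properties}

Let $\|\cdot\|_r$ be the norm of $H^r(\mathbb R)$, with functions on $[0,1]$ extended by zero. We assume:
\begin{enumerate}
\item[(A1)] The observations are i.i.d.\ and \eqref{model} holds on $\U_2$. Almost surely, all difference quotients of $Q$ on $\U_2$ lie in $[M^{-1},M]$.
\item[(A2)] $|\bm Z|+\|X\|_\infty\le M$ a.s., and $\|\langle W,\eta\rangle\|_{L_q}\le M\sqrt q\,\|\langle W,\eta\rangle\|_{L_2}$ for all $\eta\in\mathcal H$ and $q\ge2$.
\item[(A3)] For all $\bm c$, $f\in L_2[0,1]$ and $\phi\in C_c^\infty(0,1)$,
\[
\Big\|\int fX\Big\|_{L_2}\le M\|f\|_{-a},\qquad
\Big|\int\phi f\Big|\le M\|\phi\|_a\Big\|\bm Z^\top\bm c+\int fX\Big\|_{L_2}.
\]
\item[(A4)] $\|\eta(u)\|_{\mathcal H}\le M$ on $\U_2$, and $u\mapsto Q(u)$ has $C^\nu$ norm at most $M$ as a map from $\U_2$ into $L_2(P)$.
\end{enumerate}
Condition (A3) says that the degree of ill-posedness is $a$. For example, (A2) and (A3) hold for large $M$ if $\bm Z=1$ and $X=\sum_{j\ge0,k}2^{-ja}\xi_{jk}\psi_{jk}$, where the $\psi_{jk}$ are a sufficiently smooth compactly supported wavelet basis and the $\xi_{jk}$ are independent and uniform on $[-1,1]$. The restriction $\kappa+a>2$ allows all $\kappa\ge3/2$, and hence every onset $(t-b)_+^\kappa$ with square-integrable second derivative. It allows jumps if $a>2$.

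Below, $c$ and $C$ depend only on the fixed constants, and $n$ is large enough in terms of these. In the lower bounds they may also depend on $\kappa$.

\begin{theorem}
Under (A1)--(A4) there is $C_*$ such that, with probability at least $1-n^{-1}$,
\[
|T(\hat\beta)-T(\beta)|\le\tau_T\quad\text{for all }T\in\mathcal T .
\]
\end{theorem}

The factor $(h/N)^{1/2}$ in $\tau_T$ is the source of the faster rates. To locate a boundary we further assume:
\begin{enumerate}
\item[(A5)] $\beta$ has boundary $b$, onset order $\kappa$ and tilt $\theta$.
\end{enumerate}

\begin{theorem}
Assume (A1)--(A4). On the event of Theorem 1, the following hold.
\begin{enumerate}
\item[(a)] Under (A5), $\max_{u\in U\cap\U}|\hat b(u)-b(u)|\le C\eps_n(\kappa,\theta)$.
\item[(b)] If $b\in\mathcal B$ and $\beta(t,u)=0$ for all $u\in U$ and $t<b(u)$, then $b\le\bar b$. If also (A5) holds and $\gamma\le2$, then $\max_{u\in U\cap\U}\{\bar b(u)-b(u)\}\le C\eps_n(\kappa,\theta)$.
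\end{enumerate}
\end{theorem}

Thus $\bar b$ is a simultaneous confidence bound whose validity needs no lower bound on the signal. When $n_u=n$, (a) extends to all $u\in\U$, because members of $\mathcal B$ are Lipschitz.

For the lower bound, let $\eps_n^*$ solve $n\mathcal I(\eps)=\log\{1+m(\eps)\}$.

\begin{theorem}
Let $\nu<p$, and fix any law of $(\bm Z,X)$ satisfying (A2) and (A3). If $c_0$ is small enough, then for all $n_u$ and $\theta$,
\[
\inf_{\check b}\ \sup\ P\Big\{\max_{u\in U\cap\U}|\check b(u)-b(u)|\ge\eps_n^*/2\Big\}\ge\frac14 .
\]
The infimum is over all estimators, and the supremum is over models with this design law that satisfy (A1)--(A5). Moreover, $c(\log n)^{-1/3}\eps_n\le\eps_n^*\le\eps_n$ always, and $\eps_n^*\ge\delta^{1/3}\eps_n$ if $m(\eps_n)\ge n^\delta$.
\end{theorem}

The bounds therefore have the same order whenever simultaneous modelling gains a power of $n$. In the remaining cases they differ by at most a logarithmic factor.

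\begin{corollary}
Under the conditions of Theorem 3, the minimax rate for the boundary is as follows.
\begin{enumerate}
\item[(a)] If $n_u$ is bounded or $\theta=0$, it lies between the orders $n^{-1/(2p)}$ and $(\log n/n)^{1/(2p)}$.
\item[(b)] If $\theta>0$ is fixed and $n_u=n$, it has the exact order
\[
\eps_\infty=(\log n/n)^{1/(2\kappa+2a-1+1/\gamma)} .
\]
\item[(c)] If $\theta>0$ is fixed, the order $\eps_\infty$ is attainable if and only if $\liminf n_u\eps_\infty>0$.
\item[(d)] If $n_u=n$ and $\theta$ may depend on $n$, then
\[
\eps_n\asymp\min\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1{2p}},\ \Big(\frac{\log n}{n\theta}\Big)^{\frac1{2p-1}},\ \Big(\frac{\log n}{n\theta^2}\Big)^{\frac1{2p-2+1/\gamma}}\Big\}.
\]
\end{enumerate}
\end{corollary}

We next treat general shapes, with any number of components and holes. We replace (A5) by the following conditions.
\begin{enumerate}
\item[(A6)] $\beta=0$ on $S\cap\Omega_1$ for a nonempty closed set $S\subset\mathbb R^2$. Each $y\in\partial S$ has a unit normal $e_y$ such that the closed disc $B(y-2Re_y,2R)$ lies in $S$ and the open disc $B(y+2Re_y,2R)$ misses $S$.
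\item[(A7)] On $\Omega_1\setminus S$, $\beta$ has locally constant sign and $|\beta(z)|\ge c_0\dist(z,S)^\kappa$.
\item[(A8)] Let $\theta_y$ be the absolute value of the $u$-component of $e_y$. For all $x\in(0,1]$, the set $\{y\in\partial S\cap\Omega_1:\theta_y\le x\}$ has length at most $Mx$.
\end{enumerate}
Condition (A8) excludes stretches of boundary parallel to the quantile axis. It holds for large $M$ if $\partial S$ is $C^2$ with nonzero curvature wherever $\theta_y=0$.

\begin{theorem}
Assume (A1)--(A4) and (A6), and put $\bar\eps=(\log n/n)^{1/(2p)}$. Statements (a)--(c) hold on the event of Theorem 1.
\begin{enumerate}
\item[(a)] $S\cap\Omega\subset\hat S$.
\item[(b)] Under (A7), every $z\in(\hat S\cap\Omega)\setminus S$ has $\dist(z,S)\le C\bar\eps$. If its nearest point $y\in S$ has $\theta_y\ge C\bar\eps^{1/2}$, then
\[
\dist(z,S)\le C\{\log n/(n\theta_y^2)\}^{1/(2\kappa+2a-1/2)} .
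\]
\item[(c)] Under (A7) and (A8), $(\hat S\triangle S)\cap\Omega$ has area at most $C(\log n/n)^{1/(2\kappa+2a-1/2)}$.
\item[(d)] Let the design law, $\nu$ and $c_0$ be as in Theorem 3. Over models satisfying (A1)--(A4) and (A6)--(A8), every estimator of $S$ has worst-case expected misclassified area in $\Omega$ at least $cn^{-1/(2\kappa+2a-1/2)}$.
\end{enumerate}
\end{theorem}

\section{An Illustration}

A continuously differentiable spline leaves zero at least quadratically, so take $\kappa=2$. Take $a=1$, which corresponds to curves about as rough as Brownian motion. The rates for the boundary are then as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Setting & Minimax rate\\\hline
Fixed number of levels, or zero tilt & $n^{-1/7}$, up to a logarithm\\
All levels, moving boundary, $\gamma=1$ & $(\log n/n)^{1/6}$\\
All levels, moving boundary, $\gamma=2$ & $(\log n/n)^{2/11}$\\
All levels, moving boundary, $\gamma$ large & exponent tends to $1/5$\\\hline
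\end{tabular}
\end{center}
For $\gamma=2$, the full gain requires at least order $(n/\log n)^{2/11}$ levels, and more levels do not improve the rate. These statements are asymptotic, and we do not reanalyze the soybean data.

\section{Conclusions and Discussion}

The accuracy with which a null region can be found is governed by the function $\mathcal I$ in \eqref{info}. Its factor $\eps^{2p}$ is the information at one level. The factor $m$ comes from differencing neighbouring levels, and the factor $1+m\eps^{1/\gamma}$ comes from averaging along the boundary. In the exponent, a smooth moving boundary has the same effect as lowering the degree of ill-posedness by $1-1/(2\gamma)$.

Several questions remain. We do not treat $\kappa+a\le2$ or infinitely smooth predictors. Logarithmic gaps remain when $m$ grows more slowly than every power of $n$, and in Theorem 4. The procedures use $a$ and $M$, the constant $C_*$ is not calibrated for practice, and the search defining $\hat b$ is not claimed to be efficient. We do not know whether the group LASSO estimator of Hu and Cao (2026) attains these rates.

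\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{S1\quad Proof of Theorem 1}

Call an event \emph{likely} if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$, uniformly over the model. Write $A\prec B$ if $|A|\le n^\iota B$ is likely for every $\iota>0$. By Markov's inequality, this holds when all moments of $A/B$ are bounded. The relation is preserved by maxima over polynomially many terms.

\paragraph{Step 1: two consequences of the assumptions.}
Let $\Sigma=E(W\otimes W)$. Suppose that $f$ is orthogonal to the piecewise polynomials of degree $\lceil s\rceil+\lceil a\rceil$ on $k$ equal subintervals of $[0,1]$. Polynomial approximation gives $\|f\|_{L_2}\le Ck^{-s}\|f\|_{H^s[0,1]}$ and, by duality, $\|f\|_{-a}\le Ck^{-a}\|f\|_{L_2}$. By (A3) and the min--max principle, the $k$th eigenvalue of $\Sigma$ is at most $Ck^{-2\nu}$. Hence
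\begin{equation}\label{eff}
\operatorname{tr}\{\Sigma(\Sigma+x)^{-1}\}\le Cx^{-1/(2\nu)},\qquad x>0.
\end{equation}

By (A2), all $L_q$ norms are equivalent on the $L_2$-closure of the variables $\langle W,\eta\rangle$. So (A4) holds in every $L_q$. Apply Kolmogorov's continuity theorem to the second derivative, and recall that the paths of $Q$ are continuous. It follows that, for each $\nu'\in(2,\nu)$, the pathwise norm $\|Q\|_{C^{\nu'}(\U_2)}$ has bounded moments of all orders. Put $Q_i(u)=\langle W_i,\eta(u)\rangle$ and $\Lambda_i=1+\|Q_i\|_{C^2(\U_2)}$.

\paragraph{Step 2: the pilot.}
We use the localization argument of Bartlett et al.\ (2005). Fix a grid level $v$ within $2g$ of $\U_1$. For $\|\eta\|_{\mathcal H}\le M$, put $\Delta=\eta-\eta(v)$, so that $|\langle W,\Delta\rangle|\le C$. With $F$ the conditional distribution function of $Y$, the excess check risk is
\[
E\int_0^{\langle W,\Delta\rangle}\{F(Q(v)+z)-v\}\,dz\ \ge\ c\|\Sigma^{1/2}\Delta\|^2 .
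\]
The inequality holds because, by (A1), the integrand has the sign of $z$ and modulus at least $\min(|z|/M,c)$.

Let $G(\varrho)$ be the largest absolute deviation of the empirical excess risk from its mean, over such $\eta$ with $\|\Sigma^{1/2}\Delta\|\le\varrho$. On this set $\|(\Sigma+\varrho^2)^{1/2}\Delta\|\le C\varrho$. Symmetrization, contraction and \eqref{eff} therefore give $EG(\varrho)\le C\varrho^{1-1/(2\nu)}n^{-1/2}$. The loss differences are bounded and have variance at most $\varrho^2$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-x}$,
\[
G(\varrho)\le C\{EG(\varrho)+\varrho(x/n)^{1/2}+x/n\}.
\]
Take $x=ng^{2\nu}=1/g$ and $\varrho=Bg^\nu$ with $B$ large. Then $G(\varrho)\le CBg^{2\nu}<c\varrho^2$. By convexity of the loss, $\|\Sigma^{1/2}\{\check\eta(v)-\eta(v)\}\|\le Bg^\nu$ is likely.

For $i\le n$, $W_i$ is independent of $\check\eta$. So (A2) gives $\langle W_i,\check\eta(v)\rangle-Q_i(v)\prec g^\nu$, uniformly in $i$ and $v$. Passing to the step function adds at most $M/n$. We have $\|K_g^{(k)}\|_{L_1}\le Cg^{-k}$, and the smoothing bias of $Q_i^{(k)}$ is at most $C\|Q_i\|_{C^{\nu'}}g^{\nu'-k}$ for every $\nu'\in(2,\nu)$. Thus
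\begin{equation}\label{pilot}
\max_{i\le n}\ \sup_{\U_1}|\tilde Q_i^{(k)}-Q_i^{(k)}|\prec g^{\nu-k},\qquad k=0,1,2.
\end{equation}
In particular, it is likely that $(2M)^{-1}\le\tilde Q_i'\le2M$ and $|\tilde Q_i''|\le\Lambda_i$ on $\U_1$ for all $i$.

\paragraph{Step 3: the working responses.}
Condition on the pilot sample and on $W_1,\dots,W_n$. On a likely event, the equation $Q_i(v_i(u))=\tilde Q_i(u)$ defines $v_i(u)$ in the interior of $\U_2$. Moreover,
\[
v_i(u)-u\prec g^\nu,\qquad v_i'=\tilde Q_i'/Q_i'(v_i)\in(0,C],\qquad P\{Y_i\le\tilde Q_i(u)\}=v_i(u).
\]
Therefore $\tilde Y_i=Q_i+r_i+\xi_i$, where
\begin{align*}
r_i(u)&=Q_i(v_i(u))-Q_i(u)-\tilde Q_i'(u)\{v_i(u)-u\},\\
\xi_i(u)&=\tilde Q_i'(u)\big[v_i(u)-1\{Y_i\le\tilde Q_i(u)\}\big].
\end{align*}
The $\xi_i$ are conditionally independent and centered. Taylor's formula and \eqref{pilot} give $r_i\prec g^{2\nu-1}$. Differentiating, and dropping the index $i$, we find the identity
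\[
r'(u)=-\frac{\{\tilde Q'(u)-Q'(v)\}^2}{Q'(v)}+\{Q'(v)-Q'(u)-Q''(u)(v-u)\}+\{Q''(u)-\tilde Q''(u)\}(v-u).
\]
The three terms are $\prec g^{2\nu-2}$, $\prec g^{\nu(\nu-1)}$ and $\prec g^{2\nu-2}$. Now $\nu(\nu-1)\ge2\nu-2$, and $(2\nu-2)/(2\nu+1)>1/2$ because $\nu>5/2$. So it is likely that
\begin{equation}\label{rem}
\max_{i\le n}\ \sup_{\U_1}\,(|r_i|+|r_i'|)\le n^{-1/2}.
\end{equation}

\paragraph{Step 4: the regression weights.}
Put $\Sigma_\lambda=\Sigma+\lambda$, $\hat\Sigma_\lambda=n^{-1}\sum_{i\le n}W_i\otimes W_i+\lambda$ and $V_i=\Sigma_\lambda^{-1/2}W_i$. Expand $\|V_i\|^2$ in an orthonormal basis. By (A2) and \eqref{eff}, its $L_q$ norm is at most $C_qn^{1/\nu}$, where $1/\nu<2/5$.

The Marcinkiewicz--Zygmund inequality in a Hilbert space bounds the $L_q$ norm of a centered i.i.d.\ average by $C_qn^{-1/2}$ times that of one term. We apply it in the Hilbert--Schmidt norm. The averages of $V_i\otimes V_i$ and of $\Lambda_i^2V_i\otimes V_i$ then differ from their means by $\prec n^{1/\nu-1/2}$. Also, $E(\Lambda_i^2V_i\otimes V_i)$ has bounded operator norm, by Cauchy--Schwarz and (A2). Hence it is likely that
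\begin{equation}\label{design}
\hat\Sigma_\lambda\succeq\tfrac12\Sigma_\lambda,\qquad
\frac1n\sum_i\Lambda_i^2\,W_i\otimes W_i\preceq C\Sigma_\lambda,\qquad
\max_i\Lambda_i\|V_i\|\le n^{1/5}.
\end{equation}

Fix $T\in\mathcal T$ and put $\sigma=w^{-a-1/2}$. Let $\varphi_j\in\mathcal H$ represent the local average of the functional component over $I_j$. By (A3) and scaling, $\|\Sigma_\lambda^{-1/2}\varphi_j\|\le C\sigma$. So \eqref{design} gives $\|\Sigma_\lambda^{1/2}\hat\Sigma_\lambda^{-1}\varphi_j\|\le C\sigma$, and the weights $\pi_{ij}=\langle\hat\Sigma_\lambda^{-1}\varphi_j,W_i\rangle$ satisfy
\begin{equation}\label{weights}
\frac1n\sum_i\Lambda_i^2\pi_{ij}^2\le C\sigma^2,\qquad \Lambda_i|\pi_{ij}|\le C\sigma n^{1/5}.
\end{equation}
The normal equations give
\[
\hat\beta[I_j,u]-\beta[I_j,u]=\frac1n\sum_i\pi_{ij}\{\xi_i(u)+r_i(u)\}-\lambda\langle\hat\Sigma_\lambda^{-1}\varphi_j,\eta(u)\rangle .
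\]
The last term has modulus at most $C\sigma\lambda^{1/2}=C\sigma/n$. By \eqref{rem} and \eqref{weights}, the $r_i$ contribute at most $C\sigma hn^{-1/2}$ to $T(\hat\beta)-T(\beta)$. Since $n^{-1/3}\le h\le1/N$, both bounds are at most $C\sigma\{h/(Nn)\}^{1/2}$.

\paragraph{Step 5: the noise.}
For a staircase, the remaining term is $(nN)^{-1}\sum_i\zeta_i$, where
\[
\zeta_i=\sum_j\pi_{ij}\{\xi_i(u_j)-\xi_i(u_j+\varsigma h)\}.
\]
Let $E_{ij}$ be the event that $Y_i$ lies in the left-open, right-closed interval with ends $\tilde Q_i(u_j)$ and $\tilde Q_i(u_j+\varsigma h)$. Since $\tilde Q_i$ is increasing, these events are disjoint in $j$. Each has conditional probability at most $Ch$, and
\[
|\xi_i(u_j)-\xi_i(u_j+\varsigma h)|\le C(\Lambda_ih+1_{E_{ij}}).
\]
Using $Nh\le1$ and \eqref{weights}, we get $|\zeta_i|\le C\sigma n^{1/5}$ and
\[
\sum_iE\zeta_i^2\le C\sum_i(\Lambda_i^2Nh^2+h)\sum_j\pi_{ij}^2\le CnNh\sigma^2 .
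\]
The same bounds hold for a single-level contrast, because the $\xi_i$ are bounded. By Bernstein's inequality, with conditional probability at least $1-2n^{-D}$, the noise is at most
\[
C_D\,\sigma\Big\{\Big(\frac{h\log n}{Nn}\Big)^{1/2}+\frac{n^{1/5}\log n}{Nn}\Big\}.
\]
The first term dominates because $h\ge n^{-1/3}$. A union bound over $\mathcal T$ completes the proof. \qed

\subsection*{S2\quad Proof of Theorem 2}

The function $\eps m(\eps)$ is nondecreasing and at most one. Since $2p>5$, it follows that $\mathcal I(\eps)/\eps^3$ is nondecreasing and at most two. Thus $n^{-1/3}\le\eps_n\le(\log n/n)^{1/(2p)}$.

\begin{lemma}
There is a constant $C_1$ with the following property. Let $f$ have boundary $b$, onset order $\kappa$ and tilt $\theta$. Let $\eps\ge\eps_n(\kappa,\theta)$ with $\eps\to0$, and put $\ell=\eps^{1/\gamma}$. Let $J$ be a closed interval of length $\ell$ that meets $U$ and lies within $o(1)$ of $\U$. If $\tilde b\in\mathcal B$ and $\tilde b-b\ge8C_1\eps$ on $J\cap U$, then some $T\in\mathcal T$ has support in $\{t<\tilde b(u)\}$ and satisfies $|T(f)|>2\tau_T$.
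\end{lemma}

\begin{proof}
Take $C_1\ge M+1$ and choose $w\in n^{-1}\mathbb N$ with $C_1\eps\le w\le2C_1\eps$. Write $m=m(\eps)$, $u_0=\min(J\cap U)$ and $d_1=\dist(\U,\partial\U_1)/2$.

Suppose first that $m<9C_1/d_1$. Take a single-level contrast at $u_0$ with $I\subset(b(u_0)+w,\,b(u_0)+4w)$. Its support is as required, and $T(f)\ge c_0w^\kappa$. For large $n$ we have $\log n\le n\mathcal I(\eps)\le2mn\eps^{2p}$. Hence $T(f)^2/\tau_T^2\ge cnw^{2p}/\log n\ge cC_1^4$.

Suppose next that $m\ge9C_1/d_1$, so that $m=\min(n_u,\theta/\eps)$. Let $h$ be the least multiple of $1/n_u$ that is at least $4w/\theta$. Then $n^{-1/3}\le h\le9C_1/m\le d_1$. Let $N$ count the levels $u_j=u_0+jh$, $j\ge0$, that lie in $J$. Since $(N+1)h\ge\ell$,
\[
N/h\ge h^{-1}\max\{1,\ell/(2h)\}\ge cC_1^{-2}m(1+m\ell).
\]
The Taylor polynomial of $b$ at $u_0$ is within $M\eps$ of $b$ on $J$. Add $2w$, write the result in the variable $j/N$, and round its coefficients. This gives admissible $x_j$ with $|x_j-b(u_j)-2w|\le w$, and hence
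\[
I_j\subset(b(u_j)+w,\ b(u_j)+4w).
\]
Take $\varsigma=1$. Then $f[I_j,u_j]\ge c_0w^\kappa$. Also $f[I_j,u_j+h]=0$, because $b(u_j+h)\ge b(u_j)+4w$. The support is as required, because $\tilde b(u_j+h)\ge\tilde b(u_j)\ge b(u_j)+4w$. Finally,
\[
\frac{T(f)^2}{\tau_T^2}\ge\frac{c\,nw^{2p}N}{h\log n}\ge cC_1^3\,\frac{n\mathcal I(\eps)}{\log n}\ge cC_1^3 .
\]
In both cases $c$ does not depend on $C_1$, so the ratio exceeds four when $C_1$ is large.
\end{proof}

\emph{Part (a).} On the event of Theorem 1, $\beta$ satisfies \eqref{accept}. So the true triple is accepted. Hence $\eps=2\eps_n(\kappa,\theta)$ bounds the value of $\eps_n$ for both the true and the selected triple. Suppose that $|\hat b(v)-b(v)|\ge C_2\eps$ at some $v\in U\cap\U$, with $C_2$ large. We find an interval $J$ as in Lemma 1 such that, on $J\cap U$, the difference $\hat b-b$ has constant sign and modulus at least $8C_1\eps$.

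If $n_u\ell<1$, take $J=[v,v+\ell]$, for which $J\cap U=\{v\}$. Otherwise every closed interval of length $\ell$ meets $U$. Let $P$ be the Taylor polynomial of $\hat b-b$ at $v$, of degree $k=\lceil\gamma\rceil-1$, and put $B=4k^2+1$. On $[v,v+B\ell]$, $P$ is within $2MB^\gamma\eps$ of $\hat b-b$. Markov's inequality for polynomials gives $\max|P'|\le2k^2\max|P|/(B\ell)$ there. On a subinterval $J$ of length $\ell$ containing a maximizer of $|P|$, the polynomial therefore keeps its sign and has modulus at least $C_2\eps/2$. This $J$ works when $C_2$ is large.

Two functions satisfy \eqref{accept}: the true slope, with boundary $b$, and the selected $\beta^\circ$, with boundary $\hat b$. Apply Lemma 1 to the one whose boundary is lower on $J\cap U$, and let $\tilde b$ be the other boundary. The resulting contrast exceeds $2\tau_T$ in modulus for one function and vanishes for the other. By \eqref{accept} it is both significant and not significant, a contradiction.

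\emph{Part (b).} A contrast supported in $\{t<b(u)\}$ has $T(\beta)=0$, so it is not significant. Hence $b\le\bar b$. Now let $\gamma\le2$ and $\eps=\eps_n$. Suppose $b^\circ\in\mathcal B$ and $b^\circ(v)-b(v)\ge(8C_1+2M)\eps$ at some $v\in U\cap\U$. The Taylor polynomial of $b^\circ-b$ at $v$ is affine. So $b^\circ-b\ge8C_1\eps$ on $[v-\ell,v]$ or on $[v,v+\ell]$. Lemma 1 gives a significant contrast supported in $\{t<b^\circ(u)\}$, and $b^\circ$ does not enter the supremum. \qed

\subsection*{S3\quad Proofs of Theorem 3 and Corollary 1}

Here $\nu$ is any noninteger in $(5/2,p)$, and constants do not depend on $c_0$. We generate $Y$ by evaluating
\[
Q(u)=u+\int\beta(t,u)X(t)\,dt,\qquad u\in[0,1],
\]
at an independent uniform variable. Let $\eps\to0$ and $m=m(\eps)\le1/\eps$. The baseline is
\[
b_0(u)=3/8+2\theta u,\qquad \beta_0(t,u)=A_0\{t-b_0(u)\}_+^\kappa,
\]
with $x_+^0=1(x>0)$. Choose $\phi$ supported in $[0,4]$, smooth on $(0,\infty)$, equal to $x_+^\kappa$ for $x\le2$, and orthogonal to polynomials of degree at most $\lceil a\rceil$. The perturbations are
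\begin{equation}\label{pert}
\delta(t,u)=A\eps^\kappa\,\omega(u)\,\phi\big(\{t-x(u)\}/\eps\big).
\end{equation}
Here $\omega:[0,1]\to[0,1]$ is smooth and vanishes near $0$ and $1$. On the support of $\omega$ we require $|x-b_0|\le1/8$ and
\begin{equation}\label{deriv}
|\omega^{(k)}|+|x^{(k)}|/\eps\le C_km^k,\qquad k\ge1 .
\end{equation}
The constant $A_0$ is small, and $A$ is chosen smaller still.

\paragraph{Step 1: regularity.}
We have $|\hat\phi(\xi)|\le C\min(|\xi|^{\lceil a\rceil+1},|\xi|^{-\kappa-1})$. Since $\nu<p$,
\[
\int|\hat\phi(\xi)|^2|\xi|^{-2a}(1+|\xi|)^{2\nu}\,d\xi<\infty .
\]
So $z\mapsto\phi(\cdot-z)$ has finite $C^\nu$ norm as a map into the homogeneous space $\dot H^{-a}$, whose norm dominates $\|\cdot\|_{-a}$. Dilation by $\eps$ multiplies that norm by $\eps^{a+1/2}$. In the variable $mu$, the derivatives of $\omega$ and $x/\eps$ are bounded by \eqref{deriv}. Therefore
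\begin{equation}\label{size}
\|\partial_u^k\delta(\cdot,u)\|_{-a}\le CA\eps^pm^k\quad(k=0,1),\qquad
\|\delta\|_{C^\nu(H^{-a})}\le CA\eps^pm^\nu\le CA .
\end{equation}
Since $s<\kappa+1/2$, also $\|\delta(\cdot,u)\|_s\le CA\eps^{\kappa+1/2-s}\le CA$. Since $\phi$ has bounded variation, $u\mapsto\delta(\cdot,u)$ is Lipschitz into $L_1$ with constant $CA\eps^{\kappa+1}m\le CA$.

On $[0,1]^2$, $\beta_0$ is the sum of a smooth function and a translate of $A_0z_+^\kappa$ times a smooth cutoff. The same Fourier argument, now in $H^{-a}$, bounds its $H^s[0,1]$ norm, its $C^\nu(H^{-a})$ norm and its $L_1$-Lipschitz constant by $CA_0$. By (A2) and (A3), both $\beta_0$ and $\beta_0+\delta$ then satisfy (A1) and (A4) on all of $[0,1]$, with $Q'\in[1/2,3/2]$.

\paragraph{Step 2: divergence.}
Let $Q_0,Q_1$ be two such quantile functions, with densities $f_0,f_1$, and put $\Delta=Q_1-Q_0$. They have the same endpoints. If $Q_0(v)=Q_1(u)=y$, then $|v-u|\le2|\Delta(u)|$ and
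\[
|f_1(y)-f_0(y)|=\Big|\frac1{Q_1'(u)}-\frac1{Q_0'(v)}\Big|\le4\{|\Delta'(u)|+2\|Q_0''\|_\infty|\Delta(u)|\}.
\]
Bound the Kullback--Leibler divergence by the $\chi^2$ divergence and average over $W$. The variable $\|Q_0''\|_\infty$ has a bounded fourth moment, by Step 1 of S1. So Cauchy--Schwarz and (A2) bound the divergence of one observation by $C\int(\|\Delta'\|_{L_2}^2+\|\Delta\|_{L_2}^2)\,du$. Suppose the slopes differ by a term \eqref{pert} in which $\omega$ is supported in an interval of length $O(L)$. By (A3) and \eqref{size}, the divergence of the whole sample satisfies
\begin{equation}\label{kl}
\mathrm{KL}\le CA^2n\eps^{2p}m^2L .
\end{equation}

\paragraph{Step 3: moving the boundary.}
Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$. We use two kinds of new boundary $b_1$, each with a cutoff $\omega_0$.
\begin{itemize}
\item \emph{Global.} Put $b_1=b_0-\eps$ and $L=1$. Let $\omega_0$ be a fixed cutoff that equals one on $\U_1$ and vanishes near $0$ and $1$.
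\item \emph{Local}, for $m>1$. Put $b_1=b_0-\eps\chi\{(u-v)/L\}$, where $L=C_3\max(1/m,\eps^{1/\gamma})$. Let $\omega_0$ be a rescaled cutoff that equals one on $[v-L,v+L]$ and is supported in $[v-2L,v+2L]\subset\U$.
\end{itemize}
In the local case $\eps m\le\theta$. So for large $C_3$, both kinds satisfy $b_1\in\mathcal B$ and $b_1'\ge\theta$.

If $\theta/\eps\le n_u$, take $\omega=\omega_0$ and $x=b_1$. Otherwise $m=n_u$, and we take
\[
\omega(u)=\omega_0(u)\sum_{v'\in U}\chi\{4n_u(u-v')\},\qquad x(u)=b_1(v')\ \text{ for }|u-v'|\le1/(4n_u).
\]
In both cases \eqref{deriv} holds. At each $u\in U$ we have $x(u)=b_1(u)$, and $\omega(u)=1$ unless $b_1(u)=b_0(u)$.

We check \eqref{onset} for $\beta_1=\beta_0+\delta$ at such a level. Clearly $\beta_1=0$ for $t\le b_1$. For $0<t-b_1\le2\eps$, both $\beta_0$ and $\delta$ are nonnegative, and one of them is at least $A(t-b_1)^\kappa$. For $t-b_1>2\eps$, we have $t-b_0\ge(t-b_1)/2\ge\eps$. So $|\delta|\le\beta_0/2$ if $A\|\phi\|_\infty\le A_0/2$, and then $\beta_1\ge A_02^{-\kappa-1}(t-b_1)^\kappa$. Thus (A5) holds for $c_0\le\min(A,A_02^{-\kappa-1})$. When $\theta/\eps\le n_u$, this argument applies at every $u\in\U_1$.

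\paragraph{Step 4: conclusion.}
We use the following standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose $P_0,\dots,P_{k_0}$ have parameters at mutual distance at least $\eps$. If $\max_k\mathrm{KL}(P_k,P_0)\le c\log(1+k_0)$ for a small absolute constant $c$, then every estimator errs by at least $\eps/2$ with probability at least $1/4$ under some $P_k$.

Take $\eps=\eps_n^*$ and a large constant $m_0$. If $m\le m_0$, compare the baseline with the global alternative. By \eqref{kl}, the divergence is at most $CA^2m_0\log(1+m_0)$, which is small for small $A$.

If $m>m_0$, use local alternatives centered at points of $U\cap\U$ that are at least $4L$ apart. Since $1/n_u\le L$, there are $k_0\ge c/L\ge cm^{1/\gamma}$ such points. The boundaries are $\eps$ apart in the maximum over $U\cap\U$. By \eqref{kl},
\[
\mathrm{KL}\le CA^2n\mathcal I(\eps)=CA^2\log(1+m)\le CA^2\log k_0 ,
\]
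and again a small $A$ suffices.

Finally, $m(\eps_n)\le n^{1/3}$ gives $\eps_n^*\le\eps_n$. Since $\mathcal I(\eps)/\eps^3$ is nondecreasing and $m$ is nonincreasing,
\[
(\eps_n^*/\eps_n)^3\ge\mathcal I(\eps_n^*)/\mathcal I(\eps_n)\ge\log\{1+m(\eps_n)\}/\log n .
\]
This proves the last statement of Theorem 3. \qed

\paragraph{Proof of Corollary 1.}
In (a), $m$ is bounded. If $n_u=n$, then $\mathcal I(\eps)\asymp\eps^{2p}(1+\theta/\eps+\theta^2\eps^{1/\gamma-2})$ for $\eps\ge1/n$. This gives (d). It also gives (b), since there $m(\eps_n)$ grows as a power of $n$.

In (c), if $n_u\eps_\infty\ge c$, then $m(\eps_\infty)\asymp1/\eps_\infty$, and so $\eps_n\le C\eps_\infty$. Suppose instead that $n_u\eps_\infty\to0$ along a subsequence. For fixed $B$ we eventually have $m(B\eps_\infty)=n_u$ and
\[
n\mathcal I(B\eps_\infty)\le C_B\,n_u\eps_\infty\log n=o\{\log(1+n_u)\}.
\]
The last step follows by treating $n_u\ge\eps_\infty^{-1/2}$ and $n_u<\eps_\infty^{-1/2}$ separately. Hence $\eps_n^*/\eps_\infty\to\infty$ along the subsequence. \qed

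\subsection*{S4\quad Proof of Theorem 4}

\emph{Part (a).} By (A6), each point of $S\cap\Omega$ lies in a closed disc of radius $R$ contained in $S\cap\Omega_1$. Contrasts supported in that disc have $T(\beta)=0$ and are not significant.

\emph{Part (b).} Let $\mathcal D=B(o,R)$ be one of the discs forming $\hat S$. Suppose that it contains a point at distance at least $B\bar\eps$ from $S$, with $B$ a large constant. Then it contains a disc of radius $B\bar\eps/4$ at distance at least $B\bar\eps/2$ from $S$. A single-level contrast of width at least $B\bar\eps/4$ fits in this small disc. By (A7), it has $T(\beta)^2/\tau_T^2\ge cB^{2p}>4$, so it is significant. This is a contradiction, and the first claim follows.

Now let $z\in(\mathcal D\cap\Omega)\setminus S$ and $d_z=\dist(z,S)$. Let $y$ be its nearest point in $S$, so that $z=y+d_ze_y$. Write $\theta=\theta_y$ and assume $\theta\ge C\bar\eps^{1/2}$ with $C$ large. We may also assume $d_z\ge n^{-2/7}$. Otherwise the second claim already holds, because $2p-3/2>7/2$.

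Put $o_\pm=y\pm2Re_y$ and $d=3R-|o_+-o|$. Since $|z-o_+|=2R-d_z$, we have $d\ge d_z$. The disc $\mathcal D$ contains a point at depth at least $\min(d,R)$ in $B(o_+,2R)$. So the first claim gives $d\le B\bar\eps$. Let $e=(e_t,e_u)$ be the unit vector from $o$ to $o_+$. Since $z-o=(3R-d)e-(2R-d_z)e_y$,
\[
R^2\ge|z-o|^2=(R-d+d_z)^2+(3R-d)(2R-d_z)|e-e_y|^2 .
\]
Hence $|e-e_y|\le C\sqrt d$. Consider the rectangle
\[
\Pi=\big\{o+(R-d/2+x)e+x'e^\perp:\ |x|\le d/8,\ |x'|\le\sqrt{Rd}/4\big\}.
\]
Every $\zeta\in\Pi$ satisfies $|\zeta-o|\le R$ and $2R-d\le|\zeta-o_+|\le2R-d/4$. Thus $\Pi\subset\mathcal D$, and on $\Pi$ the slope has constant sign and modulus at least $c_0(d/4)^\kappa$.

We next show that a short shift in the quantile direction carries $\Pi$ into $\mathcal D\cap S$. For $\zeta\in\Pi$,
\[
\zeta-y=O(\sqrt d),\qquad \zeta-o=Re_y+O(\sqrt d),\qquad \zeta-o_-=2Re_y+O(\sqrt d).
\]
By the parallelogram law,
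\[
|\zeta-o_-|^2=2|\zeta-y|^2+8R^2-|\zeta-o_+|^2\le4R^2+C_4d .
\]
Let $h$ be the least multiple of $1/n$ with $hR\theta\ge C_4d$. Then $h\asymp d/\theta$ and $h\ge n^{-1/3}$. Since $\theta/\sqrt d$ is large, also $h\le R\theta/2$. Let $\varsigma$ have the sign opposite to the $u$-component of $e_y$, and put $\zeta'=\zeta+(0,\varsigma h)$. For $o'=o$ and for $o'=o_-$,
\[
|\zeta'-o'|^2\le|\zeta-o'|^2-2h(R\theta-C\sqrt d)+h^2\le|\zeta-o'|^2-hR\theta .
\]
Hence $\zeta'\in\mathcal D\cap B(o_-,2R)\subset\mathcal D\cap S$.

It remains to place a staircase in $\Pi$. For a small constant $c_1$, take
\[
N=1+\lfloor c_1\sqrt d\,|e_t|/h\rfloor,\qquad w=c_1\min(d/|e_t|,\sqrt d).
\]
Starting from the center of $\Pi$, mark $N$ points on its long axis whose levels increase in steps of $h$. Horizontal segments of length $w$ starting at these points lie in $\Pi$ shrunk by one half about its center. Their left ends are affine in $j$. Rounding moves them by $O(1/n)=o(d)$. We thus obtain $T\in\mathcal T$ with support in $\mathcal D$ and $|T(\beta)|\ge c_0(d/4)^\kappa$.

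Treating $|e_t|\le\sqrt d$ and $|e_t|>\sqrt d$ separately gives $w\ge cd$ and $Nw\ge c\theta\sqrt d$. Since $T$ is not significant,
\[
4\ge\frac{T(\beta)^2}{\tau_T^2}\ge\frac{c\,n\,d^{2\kappa}w^{2a}\,Nw}{h\log n}\ge\frac{c\,n\theta^2d^{2\kappa+2a-1/2}}{\log n}.
\]
As $d_z\le d$, the second claim follows.

\emph{Part (c).} For $y,y'\in\partial S$, the inner disc at either point misses the open outer disc at the other. So $|y-y'\pm2R(e_y+e_{y'})|\ge4R$. Adding the squares gives $|e_y-e_{y'}|\le|y-y'|/(2R)$. By the area formula, the excess area is therefore at most $C$ times the integral over $\partial S\cap\Omega_1$ of the bound in (b).

By (A8), the part where $\theta_y<C\bar\eps^{1/2}$ contributes at most $C\bar\eps^{3/2}$. The rest contributes at most $C(\log n/n)^{1/(2p-3/2)}$, because (A8) bounds the integral of $\theta_y^{-2/(2p-3/2)}$, whose exponent has modulus below one. The first contribution is the smaller one, since $3/(4p)>1/(2p-3/2)$.

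\emph{Part (d).} Use the local construction of S3 with $\theta=1/8$, $\gamma=2$, $n_u=n$ and $\eps=n^{-1/(2p-3/2)}$. Then $m=\theta/\eps$ and $L=C_3\sqrt\eps$. Choose $k_0\asymp1/L$ centers whose cutoffs have disjoint supports, and switch each perturbation on or off. Each resulting sum again has the form \eqref{pert}, so (A1)--(A4) hold.

Extend each resulting boundary $b$ to $\mathbb R$ by $b_0$, and put $S=\{t\le b(u)\}$. For large $C_3$, $|b''|$ is small and $b'\in[1/8,3/8]$. So (A6) holds, and (A8) holds because $\theta_y\ge1/9$ and $M\ge10$. Step 3 of S3 gives (A7), since $\dist((t,u),S)\le t-b(u)$ off $S$.

Switching one perturbation changes $S$ by an area of order $\eps L$, within its own strip of levels. By \eqref{kl}, it costs a divergence of at most $CA^2n\eps^{2p-3/2}=CA^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when neighbouring divergences are bounded, any estimator gets a fixed fraction of the $k_0$ switches wrong in expectation under some configuration. The expected misclassified area is then at least $ck_0\eps L\ge c\eps$. \qed

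\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E., Donoho, D. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. \emph{Ann. Statist.} 34.

Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33.

Bickel, P. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.

Cardot, H., Crambes, C. and Sarda, P. (2005). Quantile regression when the covariates are functions. \emph{J. Nonparametr. Stat.} 17.

Firpo, S., Fortin, N. and Lemieux, T. (2009). Unconditional quantile regressions. \emph{Econometrica} 77.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34.

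Goldenshluger, A. and Zeevi, A. (2006). Recovering convex boundaries from blurred and noisy observations. \emph{Ann. Statist.} 34.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. \emph{J. R. Stat. Soc. B} 78.

Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

Hu, B. et al. (2024). Simultaneous functional quantile regression. \emph{Statist. Sinica}.

James, G., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. \emph{Ann. Statist.} 37.

Kato, K. (2012). Estimation in functional linear quantile regression. \emph{Ann. Statist.} 40.

Korostelev, A. and Tsybakov, A. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.

Liang, W., Zhang, Q. and Ma, S. (2023). Locally sparse quantile estimation for a partially functional interaction model. \emph{Comput. Statist. Data Anal.} 186.

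Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. \emph{J. Comput. Graph. Statist.} 26.

Lundborg, A., Shah, R. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. B} 84.

Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. \emph{Ann. Statist.} 46.

Sang, P., Shang, Z. and Du, P. (2022). Statistical inference for functional linear quantile regression. arXiv:2202.11747.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25.

Wang, Z., Chen, K., Lin, Y. and Ying, Z. (2024). Semiparametric efficient estimation of quantile regression. \emph{Statist. Sinica}, preprint SS-2024-0378.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. \emph{Statist. Sinica} 23.

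Zhu, X., Li, Y., Ma, S. and Wu, M. (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36.
}

\end{document}
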